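# Classifying Joint Rewards for Approximate Planning in Two-Agent Transition Independent Decentralized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition independent decentralized MDPs describe agents that evolve separately and are linked only by a joint reward. We determine which joint rewards allow efficient approximate planning. The setting is two agents with finite-horizon local problems, a joint reward given as a matrix with entries in $[0,1]$, and additive error $\varepsilon$.

For every matrix, the number of mutually incompatible *conventions* determines three worst-case costs: the size of a coverage set, the number of calls to a single-agent solver, and the number of bits of negotiation. This holds up to a constant factor in $\varepsilon$, and up to factors polynomial in $1/\varepsilon$ and the logarithm of the matrix size.

Assuming the Exponential Time Hypothesis, the same quantity decides which approximation schemes exist for each class of matrices closed under submatrices, rescaling and limits. There is a fully polynomial scheme exactly when the rank is bounded, an efficient scheme exactly when a *ladder number* is bounded at every scale, and a polynomial scheme exactly when the fat-shattering dimension is bounded at every scale. The middle case rests on a new algorithm. It implies that avoiding a teammate admits an efficient scheme, whereas under the same hypothesis meeting or preceding one does not.

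## 1. Introduction

Planning for a team that cannot communicate is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). Much subsequent work has therefore looked for forms of interaction that let a team problem be solved through its single-agent parts. Becker, Zilberstein, Lesser, and Goldman (2004) introduced one such model, in which agents affect each other only through a joint reward. Their coverage set algorithm collects one agent's best responses to everything the other might do, and then searches that collection. Its cost is exponential in the number of reward constraints. They left open how to treat temporal constraints compactly, and they proposed shared resources as a further application.

Later work measured interaction by the rank of the joint reward. Allen, Petrik, and Zilberstein (2008) and Petrik and Zilberstein (2009) cast the problem as a bilinear program, reduced its dimension, and obtained error bounds at a cost exponential in that dimension. Dibangoye, Amato, Doniec, and Charpillet (2013) gave search algorithms with error bounds. These results do not say whether low rank is necessary.

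The strongest general guarantees come from outside planning. Alon, Lee, Shraibman, and Vempala (2013) and Alon, Lee, and Shraibman (2014) approximate bilinear programs by enumerating a cover of the convex hull of the columns of a matrix. They bound its size through approximate rank and VC dimension. For unrestricted rewards, sampling gives quasi-polynomial time (Lipton, Markakis, & Mehta, 2003). Aaronson, Impagliazzo, and Moshkovitz (2014) showed that this is essentially optimal under the Exponential Time Hypothesis (ETH). These works supply sufficient conditions and one hard case. We give conditions that are both necessary and sufficient.

### 1.1 Problem Description

Consider two rovers that each end the day at one of $K$ sites. If data from the same site are redundant, the team is rewarded for ending apart. If the data are complementary, it is rewarded for ending together. The two reward matrices differ only by a sign and a constant, so rank, VC dimension and cover size do not separate them. Yet we show that the first problem can be approximated in time $f(\varepsilon)$ times a fixed polynomial, and that under ETH the second cannot.

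What separates them is the number $\kappa(R,\varepsilon)$ of conventions that the reward $R$ can support. Conventions are equally good joint plans such that combining halves of two different ones loses more than $\varepsilon$. We prove two main results for two agents.

First, for every $R$, computing a coverage set is a nearly optimal way to plan with single-agent solvers, and sending it is a nearly optimal way to negotiate. The worst-case cost of each is $\kappa(R,\Theta(\varepsilon))$, up to factors polynomial in $\log K$ and $1/\varepsilon$ (Theorems 1 and 3). No complexity assumption is needed.

Second, consider any class of rewards with the closure properties of Definition 6. Under ETH, the three statements in each line of Table 1 are equivalent (Theorem 5). Here $L$ is the input length, which includes the matrix.

| | Structure of the class | Conventions | Time for additive error $\varepsilon$ |
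|---|---|---|---|
| 1 | bounded rank | $\kappa\le(2/\varepsilon)^{O(1)}$ | $(L/\varepsilon)^{O(1)}$ (FPTAS) |
| 2 | bounded ladder number at every scale | $\kappa\le f(\varepsilon)$ | $f(\varepsilon)L^{O(1)}$ (EPTAS) |
| 3 | bounded fat-shattering dimension at every scale | $\kappa\le K^{f(\varepsilon)}$ | $L^{f(\varepsilon)}$ (PTAS) |

*Table 1: The classification. Each $f$ is some function of $\varepsilon$ alone.*

The algorithms for lines 1 and 3 are essentially known. The algorithm for line 2, the converses for arbitrary classes, and the characterization by conventions are the contributions of this paper.

Section 2 defines the model and proves the lower bounds. Section 3 gives the algorithms, assembles the classification, and treats more than two agents. Section 4 applies the results to particular interactions.

## 2. Formal Problem Description

We use the finite-horizon model of Becker et al. (2004), with time as the only feature common to the agents. We write $[m]=\{1,\dots,m\}$ and let $\Delta(X)$ denote the distributions on $X$. Throughout, $0<\varepsilon<1$.

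**Definition 1** *A **local problem** is a finite acyclic MDP with an initial state, rational transition probabilities, and rational rewards of any magnitude. Each terminal state is labeled with an **outcome**. A **team problem** consists of two local problems, with outcome sets $X$ and $Y$, and a rational **joint reward** $R\in[0,1]^{X\times Y}$.*

Let $K=\max(|X|,|Y|,2)$. A policy maps local states to actions. A policy $\pi$ of agent 1 has an expected local reward $u_\pi$ and an outcome distribution $p_\pi$. A policy $\sigma$ of agent 2 similarly has $v_\sigma$ and $q_\sigma$. The global value is

$$GV(\pi,\sigma)=u_\pi+v_\sigma+p_\pi Rq_\sigma .$$

A joint policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the maximum.

A *price vector* $g\in\mathbb R^X$ defines an augmented MDP that also pays $g(x)$ at outcome $x$. Its optimal value is $V(g)=\max_\pi(u_\pi+p_\pi\cdot g)$. The routine SOLVE$(g)$ returns a maximizer together with $(u_\pi,p_\pi)$, using backward induction with fixed tie-breaking. Agent 2 has a corresponding routine. Randomized or history-dependent policies do no better in an augmented MDP, so they do no better for the team.

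**Definition 2** *A policy $\pi$ is an **$\varepsilon$-best response** to $q\in\Delta(Y)$ if $u_\pi+p_\pi Rq\ge V(Rq)-\varepsilon$. An **$\varepsilon$-coverage set** contains an $\varepsilon$-best response to every $q$. We let $\mathrm{cov}(R,\varepsilon)$ be the maximum, over local problems, of the size of a smallest such set.*

Given an $\varepsilon$-coverage set, we pair each member with agent 2's best response and keep the best pair. That pair is $\varepsilon$-optimal. We will also use the following fact, which holds because every $p_\pi$ is a distribution:

$$\text{a policy within }\delta\text{ of optimal at }g\text{ is within }\delta+2\|g-g'\|_\infty\text{ of optimal at }g'.\tag{1}$$

### 2.1 Joint Reward Structure

**Definition 3** *A family of $m$ **$\varepsilon$-conventions** consists of numbers $u_i,v_i$ and distributions $p_i\in\Delta(X)$, $q_i\in\Delta(Y)$, for $i\in[m]$, such that*

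$$u_i+v_i+p_iRq_i=0,\qquad u_i+v_j+p_iRq_j<-\varepsilon\quad(i\ne j).$$

*The largest such $m$ is $\kappa(R,\varepsilon)$.*

This is a fooling set in the sense of communication complexity. Related notions appear in work on coordination with unfamiliar teammates (Lauffer, Shah, Carroll, Dennis, & Russell, 2023; Rahman, Cui, & Stone, 2024). Since the inequalities are strict, we may take the data to be rational by perturbing $u_i,p_i,q_i$ and resetting $v_i$.

**Lemma 1** $\kappa(R,\varepsilon)\le\mathrm{cov}(R,\varepsilon)$.

**Proof.** Give agent 1 a single decision, in which action $i$ pays $u_i$ and draws the outcome from $p_i$. The only $\varepsilon$-best response to $q_j$ is action $j$. □

**Definition 4** *A **$\gamma$-ladder** is a sequence $(x_1,y_1),\dots,(x_m,y_m)$ such that $R(x_j,y_j)\ge R(x_i,y_j)+\gamma$ whenever $i<j$. The **ladder number** $\ell(R,\gamma)$ is the greatest length of one.*

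For 0/1 matrices this is the semi-ladder index of the relation $R=0$ (Fabiański, Pilipczuk, Siebertz, & Toruńczyk, 2019). For distance matrices it is close to the scatter dimension of Abbasi et al. (2023).

**Definition 5** *Columns $y_1,\dots,y_d$ are **$\gamma$-shattered** if there are levels $r_1,\dots,r_d$ with the following property. For every $S\subseteq[d]$, some row $x$ has $R(x,y_j)\ge r_j+\gamma$ for $j\in S$ and $R(x,y_j)\le r_j-\gamma$ for $j\notin S$. The largest such $d$ is the **fat-shattering dimension** $\mathrm{fat}(R,\gamma)$.*

**Lemma 2** *Both $\mathrm{fat}(R,\gamma)$ and $\mathrm{fat}(R^{\mathsf T},\gamma)$ are at most $\ell(R,2\gamma)$.*

**Proof.** Given shattered columns $y_j$, let $x_j$ be the row for $S=\{j\}$. Given shattered rows $x_j$, order them by increasing level and let $y_j$ be the column for $S=\{j\}$. In both cases, for $i<j$ we have $R(x_j,y_j)\ge r_j+\gamma$ and $R(x_i,y_j)\le r_j-\gamma$. □

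**Definition 6** *A **reward class** $\mathcal R$ is a set of rational matrices with entries in $[0,1]$ that satisfies two conditions.*

1. *It is closed under deleting, repeating and permuting rows and columns.*
2. *It contains every rational matrix with entries in $[0,1]$ that is an entrywise limit of matrices $\lambda_mR_m+\mu_m$, where $R_m\in\mathcal R$, $0<\lambda_m\le1$, and the scalar $\mu_m$ is added to each entry.*

*Condition 2 may be omitted if all entries in $\mathcal R$ come from one finite set.*

Closure is used only in the lower bounds. Closing a family under these operations does not change which structural conditions of Table 1 it satisfies.

### 2.2 Expressiveness of the Model

A reward given by $k$ constraints fits Definition 1 after rescaling: an outcome records which of the agent's $k$ events occurred. The matrix then has rank at most $k+1$, and the state space grows by a factor of at most $2^k$. When an agent's events are mutually exclusive, as with a final location or a completion time, the factor is only $k+1$. Our running times are always measured against the explicit matrix.

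Conversely, the proof of Proposition 1 writes a matrix of rank $k$ as $\sum_{j\le k}R(x,y_j)a_j(y)$ with $|a_j|\le2$. Each term amounts to a local reward plus one constraint, whose events are triggered with probabilities $R(x,y_j)$ and $(a_j(y)+2)/4$. Bounded rank therefore means a bounded number of constraints.

### 2.3 Complexity Analysis

We start with bounds that need no assumptions. In a *negotiation*, both agents know $R$, each knows only its own local problem, and they exchange bits before choosing their policies.

**Theorem 1** *Let $m=\kappa(R,\varepsilon)$ exceed an absolute constant. Consider randomized methods that, for all local problems, find an $\varepsilon$-optimal joint policy with probability at least $2/3$. On some input, a negotiation needs $\Omega(m)$ expected bits. On some input, an algorithm that accesses the local problems only through SOLVE needs $\Omega(m/\log m)$ expected calls.*

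**Proof.** Deciding whether privately held sets $A,B\subseteq[m]$ intersect takes $\Omega(m)$ bits, even with public coins and any fixed error below $1/2$ (Kalyanasundaram & Schnitger, 1992). Fix $m$ conventions. Agent 1 has one decision, in which action $i$ pays $u_i-\mathbf 1[i\notin A]$ and draws from $p_i$. Agent 2's action $j$ pays $v_j-\mathbf 1[j\notin B]$ and draws from $q_j$.

If the sets intersect, the optimum is $0$, and the only $\varepsilon$-optimal pairs are $(i,i)$ with $i\in A\cap B$. Checking a proposed pair takes $O(\log m)$ bits, which gives the first bound.

For the second bound, the parties simulate the algorithm with public coins. The answer to a call is determined by an action index and one membership bit, so it costs $O(\log m)$ bits. In both cases, truncating at ten times the expected cost keeps the error below $1/2$. □

We now turn to running time. ETH asserts that for some $\delta>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. We use two known consequences.

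- **(E1)** There is no constant $C$ such that, for every fixed $t$, a $t$-clique in an $N$-vertex graph can be found in time $O(N^C)$. Indeed, splitting the vertices into $t$ groups reduces 3-coloring on $n$ vertices to this problem with $N\le t3^{\lceil n/t\rceil}$. ETH gives an exponential lower bound for 3-coloring (Impagliazzo, Paturi, & Zane, 2001).
- **(E2)** In a *free game*, two players receive independent uniform questions, answer separately, and share a payoff in $[0,1]$ given by a table. For some constant $\varepsilon_0>0$, the optimal value cannot be approximated within $\varepsilon_0$ in polynomial time (Aaronson et al., 2014, Theorem 6 and Corollary 8).

A *move* is a local reward paired with an outcome distribution. The following gadget uses the joint reward to compare two words.

**Definition 7** *A **$(t,N,\eta)$-comparator** for $R$ gives each agent a rational move for every channel $w\in[t]$ and symbol in $[N]$. An agent plays the word $a\in[N]^t$ by drawing $w$ uniformly and making the move $(w,a_w)$. The global value $W(a,b)$ of two words must satisfy*

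$$W(a,a)=W_0,\qquad W(a,b)\le W_0-\eta\,\mathrm{dist}(a,b),$$

*where $W_0$ is a constant and $\mathrm{dist}$ is Hamming distance.*

**Lemma 3** *Suppose $R$ has a $(t,N,\eta)$-comparator. Then $\kappa(R,\eta/2)\ge N^t$. If $t\ge2$, then from the comparator and an $N$-vertex graph one can build, in polynomial time, a team problem with reward $R$ in which every $\eta/(2t)$-optimal joint policy reveals a $t$-clique whenever one exists.*

**Proof.** After subtracting $W_0$, the words form a family of conventions.

For the reduction, assume the graph has an edge. Agent 2 observes a uniform channel, chooses a vertex as its symbol, and makes that move. Its policy is therefore a word $b$. Agent 1 observes a uniform ordered pair $(w,z)$ of distinct channels and chooses an ordered edge $(a,a')$. A fair coin then selects the move $(w,a)$ or the move $(z,a')$.

If $b$ lists a clique, agent 1 can always choose $(b_w,b_z)$, and the value is $W_0$.

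Otherwise some $(b_w,b_z)$ with $w\ne z$ is not an edge. Agent 1 sees these two channels with probability $2/(t(t-1))$. It then plays a symbol that disagrees with $b$ with probability at least $1/2$. Its channel is uniform under every policy, so its behavior is equivalent to playing a random word $A$. The expected distance from $A$ to $b$ is $t$ times the probability of disagreement, which is at least $1/t$ in total. Hence the value is at most $W_0-\eta/t$. □

The next lemma finds standard matrices inside any class in which one of our dimensions is unbounded.

**Lemma 4** *Let $\mathcal R$ be a reward class and $\gamma>0$. In each case below there are two distinct rationals, the larger called high and the smaller called low, with the stated property.*

*(a) If $\ell(\cdot,\gamma)$ is unbounded on $\mathcal R$, then $\mathcal R$ contains one of two families: all square high/low matrices that are high exactly when $i=j$, or all those that are high exactly when $i\ge j$.*

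*(b) If $\mathrm{fat}(\cdot,\gamma)$ is unbounded on $\mathcal R$, then $\mathcal R$ contains every high/low matrix.*

**Proof.** It suffices to obtain these matrices as limits of members of $\mathcal R$, with two fixed real values. Condition 2 then moves the values to rationals lying between them. If the entries come from a finite set, convergent sequences are eventually constant, so that step is unnecessary.

(a) Take a long ladder. Color each pair $i<j$ by the values $R(x_i,y_j)$, $R(x_i,y_i)$ and $R(x_j,y_i)$, rounded to multiples of $1/m$. Ramsey's theorem gives an $m\times m$ member of $\mathcal R$ whose entries are within $1/m$ of $A_m$ for $i<j$, of $B_m$ for $i=j$, and of $C_m$ for $i>j$.

Along a subsequence these numbers converge to $A,B,C$ with $B\ge A+\gamma$. Taking leading submatrices shows that the exact three-valued matrix of every size is a limit of members.

- If $C=A$, this is the first family.
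- If $C>A$, rows $2i$ and columns $2j-1$ give the second family.
- If $C<A$, rows $2i-1$ and columns $2j$, both in reverse order, give the second family.

(b) From a large shattered set, keep many columns whose levels lie in one interval of length $\gamma$, with midpoint $r$. Every 0/1 pattern then occurs in some member of $\mathcal R$, with entries at least $r+\gamma/2$ at the ones and at most $r-\gamma/2$ at the zeros. The number $r$ may depend on the pattern.

We use the induced bipartite Ramsey theorem (Diestel, 2017, Lemma 9.3.3, iterated for more colors). For every 0/1 matrix $P$ and every number of colors, there is a 0/1 matrix $P'$ such that any coloring of its ones leaves a copy of $P$, as a submatrix up to permutation, whose ones have a single color. Complementing gives the same statement for zeros.

Let $P$ have all $2^m$ rows of length $m$. Apply the theorem to the ones and then to the zeros, coloring entries by their values rounded to multiples of $1/m$. We obtain a member of $\mathcal R$ within $1/m$ of a two-valued matrix with pattern $P$, whose values differ by at least $\gamma-2/m$. Pass to a subsequence on which both values converge. Every fixed pattern can be selected from $P$ once $m$ is large, which completes the proof. □

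**Theorem 2** *Let $\mathcal R$ be a reward class that violates the structural condition in a line of Table 1. Then it violates the bound on conventions in that line. Under ETH it also has no approximation scheme of the type in that line.*

**Proof.**

1. **Unbounded rank.** Fix $t$ and a matrix $R\in\mathcal R$ of rank at least $t+2$. Restricted on both sides to vectors with coordinate sum zero, the bilinear form $R$ has rank at least $t$. So there are rational sum-zero vectors $e_w,f_w$, for $w\in[t]$, with $e_wRf_z=\theta\,\mathbf 1[w=z]$ and $\theta>0$. Let $p_0,q_0$ be uniform, and scale the vectors so that all $p_0+e_w$ and $q_0+f_w$ are distributions.

   Agent 1's move $(w,a)$ has distribution $p_0+\frac aNe_w$ and reward $-\frac aNe_wRq_0-\frac{\theta a^2}{2tN^2}$. Agent 2's move $(w,b)$ has distribution $q_0+\frac bNf_w$ and reward $-\frac bNp_0Rf_w-\frac{\theta b^2}{2tN^2}$. Averaging over the two independent channels gives
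   $$W(a,b)=p_0Rq_0-\frac{\theta}{2t^2N^2}\sum_w(a_w-b_w)^2 .$$
   This is a comparator with $\eta=\theta/(2t^2N^2)$, for every $N$.

   By Lemma 3, $\kappa(R,\varepsilon)=\Omega(\varepsilon^{-t/2})$ as $\varepsilon\to0$, and $t$ was arbitrary. For fixed $t$, the clique instance has $L=O(N^3)$ and $1/\varepsilon=O(N^2)$. An FPTAS would therefore contradict (E1). This case uses no closure property.

2. **Unbounded ladder number at some scale.** Apply Lemma 4(a), and let $\beta$ be high minus low. All moves have local reward zero.

   For the pattern $i=j$, use $tN$ outcomes, one for each pair $(w,a)$. This is a comparator with $\eta=\beta/t^2$.

   For the pattern $i\ge j$, divide $2tN$ outcomes into $2t$ consecutive blocks of length $N$. For either agent, the move $(w,a)$ yields position $a$ of block $2w-1$ or position $N+1-a$ of block $2w$, with equal probability. Outcomes in different blocks contribute an amount that does not depend on the words. Up to a constant, the two blocks of channel $w$ contribute
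   $$\frac{\beta}{4t^2}\big(\mathbf 1[a_w\ge b_w]+\mathbf 1[a_w\le b_w]\big)=\frac{\beta}{4t^2}\big(1+\mathbf 1[a_w=b_w]\big).$$
   This is a comparator with $\eta=\beta/(4t^2)$.

   In both cases $\eta$ is independent of $N$. By Lemma 3, $\kappa$ is unbounded at a fixed accuracy, and an EPTAS would contradict (E1).

3. **Unbounded fat-shattering dimension at some scale.** Apply Lemma 4(b), again with gap $\beta$. Let the outcomes be pairs in $[d]\times\{0,1\}^d$, and make the entry at $((i,r),(j,r'))$ high when $r_j=r'_i$.

   By the Gilbert–Varshamov bound, there are $2^{\Omega(d^2)}$ binary $d\times d$ arrays, any two of which differ in at least a quarter of their entries. Each array gives a convention: agent 1 reports a random row with its index, and agent 2 does the same with a column. Combining two different arrays loses at least $\beta/4$. Since $K=d2^d$, we get $\kappa(R,\beta/5)=K^{\Omega(\log K)}$.

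   Now take a free game. Each agent observes its question and chooses an answer, and these form its outcome. Agent 1's outcome also includes a uniform $z\in[M]$, drawn after its answer. An entry is high when the payoff is at least $z/M$. After undoing the affine scaling, the optimal team value is within $1/M$ of the value of the game. For a large constant $M$, a PTAS would contradict (E2). □

In cases 2 and 3, each reduction uses a fixed accuracy. These bounds therefore hold even for schemes that receive advice depending on $\varepsilon$.

## 3. Coverage Set Algorithms

All of our algorithms build a coverage set and then select the best joint policy from it. They differ in the price vectors that they pass to SOLVE.

### 3.1 Covering the Parameter Space

**Lemma 5** *There are absolute constants $C$ and $c\in(0,1/2]$ with the following property. Let $0<\delta<1$, and let $\hat q$ be the empirical distribution of $s$ independent draws from $q\in\Delta(Y)$. Then $\mathbb E\|Rq-R\hat q\|_\infty\le\delta$ whenever*

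$$s\ge C\delta^{-2}\log K\qquad\text{or}\qquad s\ge C\delta^{-2}\big(1+\mathrm{fat}(R,c\delta)\big)\log^2(2/\delta).$$

The first case is Hoeffding's inequality with a union bound. The second is the uniform convergence theorem for the fat-shattering dimension (Bartlett & Long, 1998), applied to the rows of $R$.

The next proposition restates the covering approach of Petrik and Zilberstein (2009) and Alon et al. (2013, 2014) in our setting.

**Proposition 1** *If $R$ has rank $k\ge1$, an $\varepsilon$-coverage set can be computed with at most $(6k/\varepsilon)^k$ calls to SOLVE. For any $R$, one can be computed with $K^s$ calls, where $s$ is given by Lemma 5 at $\delta=\varepsilon/2$. The additional work per call is polynomial.*

**Proof.** By (1), it suffices to list vectors such that every $Rq$ is within $\varepsilon/2$ of one of them. For the second claim, list all averages of $s$ columns.

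For the first claim, compute a barycentric spanner (Awerbuch & Kleinberg, 2008). Start with a basis of $k$ columns, and swap in any column that has a coefficient of magnitude above 2. Each swap more than doubles the absolute determinant on $k$ fixed independent rows, so there are polynomially many swaps. At the end, every column, and hence every $Rq$, has coefficients in $[-2,2]$. Round each coefficient to the nearest multiple of $\varepsilon/k$. □

This approach cannot prove line 2 of Table 1. For $R(x,y)=\mathbf 1[x\ne y]$, uniform distributions on distinct sets of $\lfloor1/(3\varepsilon)\rfloor$ sites give price vectors at least $3\varepsilon$ apart. For small fixed $\varepsilon$, any cover thus has $K^{\Omega(1/\varepsilon)}$ points.

### 3.2 Finding a Coverage Set with Few Calls

Becker et al. (2004) distinguish the work of discovering policies from the work of proving that none is missing. We show that, measured in calls, both are controlled by the number of conventions.

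After solving the augmented MDPs at a set $Z$ of price vectors, we know two bounds on $V$:

$$V^-_Z(g)=\max_{z\in Z}\,(u_z+p_z\cdot g),$$

$$V^+_Z(g)=\sup\{u+p\cdot g:\ u\in\mathbb R,\ p\in\Delta(X),\ u+p\cdot z\le V(z)\text{ for all }z\in Z\}.$$

Here $(u_z,p_z)$ is returned by SOLVE$(z)$. We have $V^-_Z\le V\le V^+_Z$. Such bounds are also used by Petrik and Zilberstein (2009) and by Roijers, Whiteson, and Oliehoek (2015).

Say that $Z$ *settles* $g$ if $V^+_Z(g)-V^-_Z(g)\le\varepsilon/2$. A set settles its own members, and enlarging it never unsettles a point.

**Lemma 6** *Let $Z$ be a finite set of vectors of the form $Rq$. At most $2\kappa(R,\varepsilon/4)$ members $z\in Z$ are not settled by $Z\setminus\{z\}$.*

**Proof.** Write each $z$ as $Rq_z$, and put $v_z=-V(z)$. An unsettled $z$ satisfies

$$V(z)-V^-_{Z\setminus\{z\}}(z)>\varepsilon/4\qquad\text{or}\qquad V^+_{Z\setminus\{z\}}(z)-V(z)>\varepsilon/4 .$$

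For points of the first kind, the data $(u_z,p_z)$ and $(v_z,q_z)$ form a family of $\varepsilon/4$-conventions.

For a point $z$ of the second kind, some $(u,p)$ has $u+p\cdot z>V(z)+\varepsilon/4$, while $u+p\cdot z'\le V(z')$ for all other $z'\in Z$. Decrease $u$ until $u+p\cdot z=V(z)$. Then $u+p\cdot z'<V(z')-\varepsilon/4$ for all other $z'$. These pairs, together with $(v_z,q_z)$, form a second family of $\varepsilon/4$-conventions. □

We turn this into an algorithm with the sampling argument of Clarkson (1995), in the form used by Kane, Lovett, Moran, and Zhang (2017).

**Theorem 3** *Let $m=\kappa(R,\varepsilon/4)$ and $\Lambda=\varepsilon^{-2}\log^2K$. A randomized algorithm that does not know $m$ always returns an $\varepsilon$-coverage set and an $\varepsilon$-optimal joint policy, using $O(m\Lambda)$ expected calls to SOLVE. In particular, $\mathrm{cov}(R,\varepsilon)=O(m\Lambda)$. A negotiation of $O(m\Lambda^2)$ bits finds a $2\varepsilon$-optimal joint policy.*

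**Proof.** Let $G$ be the set of averages of $O(\varepsilon^{-2}\log K)$ columns given by Lemma 5 at $\delta=\varepsilon/4$. Then $\log|G|=O(\Lambda)$. Once all of $G$ is settled, the policies found form an $\varepsilon$-coverage set by (1).

The algorithm works in rounds. Let $H$ be the set of unsettled points of $G$ at the start of a round. Call SOLVE on independent uniform points of $H$ until at least half of $H$ is settled. There are $O(\Lambda)$ rounds.

Consider $8m+1$ independent points of $H$. A repeated point is settled by its other copy, so by Lemma 6 at most $2m$ of the points are not settled by the rest. By symmetry, the last point is left unsettled by the first $8m$ with probability at most $1/4$.

Thus a block of $8m$ calls leaves at most a quarter of $H$ unsettled in expectation. By Markov's inequality, it ends the round with probability at least $1/2$. Blocks are independent, so a round takes at most $16m$ expected calls. Computing agent 2's responses at most doubles the total.

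For the negotiation, agent 1 runs the algorithm privately until it obtains a set of size $O(m\Lambda)$. For each policy it sends a sample of outcomes that approximates $p_\pi R$ within $\varepsilon/4$, which exists by Lemma 5 for $R^{\mathsf T}$. It also sends $u_\pi-V(0)$ to accuracy $\varepsilon/4$. This number lies in $[-1,0]$, because $\pi$ is optimal for prices in $[0,1]^X$.

Each policy costs $O(\Lambda)$ bits. Agent 2 can now evaluate every pair within $\varepsilon/2$, up to a common constant. It names the best pair, losing at most a further $\varepsilon$. □

Since $\kappa$ is symmetric in the agents, it makes little difference in the worst case which agent computes the coverage set.

### 3.3 Finding a Coverage Set Quickly

Theorem 3 saves calls, but maintaining $G$ takes quasi-polynomial time. The next algorithm does not cover the parameter space at all.

The algorithm represents the teammate by $s$ unknown outcomes and keeps a set $Y_b$ of candidates for the $b$-th one. It plans optimistically, crediting each of its own outcomes with the most favorable candidate. It then finds outcomes at which this optimism could have misled the plan, and branches on the true reward there. Branching whose depth is limited by a ladder appears in the clustering algorithm of Abbasi et al. (2023), and a related progress argument appears in Fabiański et al. (2019). The optimistic prices are what let us apply it to policies.

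Set $\gamma=1/\lceil5/\varepsilon\rceil$, and call $0,\gamma,2\gamma,\dots,1$ the *levels*. The algorithm is given a number $\ell\ge\ell(R,2c\gamma)$, and it sets

$$s=\lceil C\gamma^{-2}(1+\ell)\log^2(2/\gamma)\rceil .$$

By Lemma 2, this many samples suffice in Lemma 5 at accuracy $\gamma$, for both $R$ and $R^{\mathsf T}$. Also $\ell\ge\ell(R,\gamma)$, since $2c\le1$.

**Definition 8** *For nonempty $Y_b\subseteq Y$, let $E_b(x)=\max_{y\in Y_b}R(x,y)$. A column $y\in Y_b$ **disappoints** a policy $\pi$ if*

$$\sum_xp_\pi(x)\big(E_b(x)-R(x,y)\big)>3\gamma .$$

*A **probe set** for $(\pi,Y_b)$ is a set of rows that contains, for each disappointing $y$, some $x$ with $E_b(x)-R(x,y)>2\gamma$.*

```
function OPTIMISTIC-COVERAGE-SET()
    Π ← {}
    EXPLORE(Y, ..., Y)                        /* s copies of Y */
    return Π

function EXPLORE(Y_1, ..., Y_s)
    π ← SOLVE((E_1 + ... + E_s) / s)
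    Π ← Π ∪ {π}
    for b ← 1 to s
        H ← a probe set for (π, Y_b)
        for each x in H and each level τ with τ + γ ≤ E_b(x)
            Y' ← {y in Y_b : R(x, y) ≤ τ}
            if Y' is not empty
                then EXPLORE(Y_1, ..., Y_(b-1), Y', Y_(b+1), ..., Y_s)
```

*Figure 1: The optimistic coverage set algorithm.*

**Lemma 7** *A probe set of size at most $(1+\ln K)/\gamma$ can be found in polynomial time. A probe set of size at most $s$ always exists.*

**Proof.** If $y$ disappoints $\pi$, the rows with $E_b(x)-R(x,y)>2\gamma$ have $p_\pi$-mass above $\gamma$. By averaging, some row serves more than a $\gamma$ fraction of any set of disappointing columns. Greedy selection therefore finishes within $\lceil(\ln K)/\gamma\rceil$ steps.

For the second claim, consider the matrix with rows $y\in Y_b$, columns $x\in X$, and entries $E_b(x)-R(x,y)\in[0,1]$. It arises from $R^{\mathsf T}$ by deleting rows, negating, and adding a constant to each column. None of these operations increases the fat-shattering dimension.

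By Lemma 5, some $s$ outcomes reproduce the $p_\pi$-average of every row of this matrix within $\gamma$. For a disappointing $y$, the sample average exceeds $2\gamma$, so one of the sampled entries does too. □

**Theorem 4** *The algorithm in Figure 1 returns an $\varepsilon$-coverage set. With greedy probe sets it runs in time $2^{\tilde O(\ell^2/\varepsilon^3)}L^{O(1)}$. Moreover, $\mathrm{cov}(R,\varepsilon)\le2^{\tilde O(\ell^2/\varepsilon^3)}$, independently of $K$. Here $\tilde O$ hides factors polylogarithmic in $2\ell/\varepsilon$.*

**Proof.** We bound the depth of the recursion, verify coverage, and then count the calls.

1. **Depth.** Along one branch, consider the steps that use a given index $b$ and level $\tau$. Let $x_1,x_2,\dots$ be their rows, in order. Just before the $j$-th such step, $Y_b$ contains some $y_j$ with $R(x_j,y_j)\ge\tau+\gamma$. This column survived the earlier steps, so $R(x_i,y_j)\le\tau$ for $i<j$. These pairs form a $\gamma$-ladder, so there are at most $\ell$ of them. The depth is therefore at most $D=s\ell(1+1/\gamma)=\tilde O(\ell^2/\varepsilon^3)$.

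2. **Coverage.** Fix $q$. By Lemma 5 there are columns $y^1,\dots,y^s$ whose average $\hat g$ satisfies $\|\hat g-Rq\|_\infty\le\gamma$. Call a node of the recursion *consistent* if $y^b\in Y_b$ for every $b$. The root is consistent. Take a deepest consistent node, with price vector $g$ and policy $\pi$.

   Suppose some $y^b$, as a member of $Y_b$, disappoints $\pi$. Then the probe set contains an $x$ with $E_b(x)>R(x,y^b)+2\gamma$. Let $\tau$ be the least level that is at least $R(x,y^b)$. We have $\tau+\gamma<E_b(x)$, so the child for $(b,x,\tau)$ is explored. That child is consistent, contradicting our choice of node.

   Hence no $y^b$ disappoints $\pi$. Averaging over $b$ gives $p_\pi\cdot(g-\hat g)\le3\gamma$. Consistency also gives $g\ge\hat g$ in every coordinate, so $V(g)\ge V(\hat g)$. Therefore
   $$u_\pi+p_\pi\cdot\hat g\ \ge\ V(g)-3\gamma\ \ge\ V(\hat g)-3\gamma .$$
   By (1), $\pi$ is a $5\gamma$-best response to $q$, and $5\gamma\le\varepsilon$.

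3. **Running time.** With probe sets of size at most $h\ge1$, the recursion has at most $2\big(sh(1+1/\gamma)\big)^D$ nodes. Taking $h=s$ gives the bound on $\mathrm{cov}$. For greedy probe sets, use $(1+\ln K)^D\le D!\,eK$. The number of nodes is then $(sD/\gamma)^{O(D)}K$, and each node takes time polynomial in $L$ and $s$. □

### 3.4 The Classification

**Theorem 5** *Let $\mathcal R$ be a reward class, and consider two-agent team problems with joint reward in $\mathcal R$. In each line of Table 1, the structural condition is equivalent to the bound on conventions, and it implies that the approximation scheme exists. Under ETH, all three statements in the line are equivalent.*

The schemes in lines 2 and 3 take as a parameter the class's dimension bound at one scale proportional to $\varepsilon$. Each is a single uniform algorithm whenever that bound is computable.

**Proof.** Suppose the structural condition holds. Proposition 1 gives the scheme and the required bound on $\mathrm{cov}$ for lines 1 and 3. Theorem 4 does so for line 2. Lemma 1 transfers the bound to $\kappa$. If the structural condition fails, apply Theorem 2. □

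A class that satisfies none of the three conditions still has the quasi-polynomial scheme of Proposition 1.

### 3.5 Extension to n Agents

With $n$ agents, it suffices to give each agent a set containing a $\delta$-best response to every profile of the others. Start from an optimal joint policy and replace its components one at a time by such responses. This shows that some combination from these sets is $n\delta$-optimal.

**Theorem 6** *Let any number $n$ of agents occupy the vertices of a graph whose degree and treewidth are bounded by fixed positive constants. Let the joint reward be a sum, over edges, of matrices from a reward class closed under transposition. For additive error $\varepsilon n$, the conclusions of Theorem 5 hold unchanged.*

**Proof.** The lower bounds use a single edge. For the upper bounds, consider an agent of degree $d\ge1$, and place the matrices of its edges side by side to form $R'$. Every price vector this agent can face has the form $dR'q$.

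The rank, ladder number and fat-shattering dimension of $R'$ are each at most the sum over its $d$ blocks. To see this, split a column basis, a ladder or a shattered set according to the blocks of its columns.

Divide the agent's local rewards by $d$ and compute an $(\varepsilon/d)$-coverage set for $R'$. Dynamic programming on a tree decomposition then finds the best combination, in time polynomial in $L$ and the sizes of these sets. □

A general joint reward for $n$ agents is an array $R:X_1\times\dots\times X_n\to[0,1]$. Its *tensor rank* is the least number of products of single-agent functions that sum to it. A *slice* is a matrix, in either orientation, obtained by fixing the outcomes of all but two agents.

**Theorem 7** *Fix $n$, and consider a class of explicit arrays closed under the analogues of Definition 6. Under ETH, it has an FPTAS exactly when its tensor rank is bounded. It has a PTAS exactly when its slices have bounded fat-shattering dimension at every scale.*

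**Proof.** We begin with the PTAS. If the dimension is unbounded at some scale, it is unbounded for the slices of one ordered pair of agents. These slices form a reward class, so Theorem 2 applies.

Otherwise, consider the price vector that one agent faces, and replace another agent's distribution by an empirical sample. The change in the price vector is an average of changes in slices. By Lemma 5 and convexity of the norm, some sample of size $s$ changes it by at most $\varepsilon/(2n^2)$, where $s$ depends only on $\varepsilon$ and the class. Repeat this for each remaining agent. By (1), the $K^{ns}$ sampled profiles yield an $(\varepsilon/n)$-best response to every profile. Trying all combinations gives a PTAS.

Now consider the FPTAS. If the tensor rank is bounded, each agent's price vectors span a space of bounded dimension, and Proposition 1 applies.

For the converse, define a *mixed slice* by fixing independent rational distributions for all but two agents. If mixed slices have unbounded rank, case 1 of Theorem 2 excludes an FPTAS. It remains to bound the tensor rank when all mixed slices have rank at most $r$. (For $n=3$, related inequalities are proved by Briët, Christandl, Leigh, Shpilka, and Zuiddam, 2024.)

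Let $F(p_2,\dots,p_n)$ be agent 1's price vector, extended multilinearly to all real vectors. With the other arguments fixed, each map $p_j\mapsto F$ has rank at most $r$. This is because its minors of order $r+1$ are multihomogeneous polynomials that vanish at all rational distributions.

Choose a point $p^*$ at which the derivative of $F$ has maximum rank. For each $j$, choose a subspace $T_j\ni p_j^*$ of dimension at most $r+1$ on which the map $p_j\mapsto F$ at $p^*$ attains its whole image. The restriction of $F$ to $\prod_jT_j$ then has the same derivative image at $p^*$ as $F$ itself.

By the constant rank theorem, $F$ maps a neighborhood of $p^*$ onto a manifold, and the restriction is a submersion to that manifold at $p^*$. Hence every value that $F$ takes near $p^*$ is also a value of the restriction. Those values lie in a subspace of dimension at most $\rho=(r+1)^{n-1}$. Since $F$ is polynomial, all of its values lie in that subspace.

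The same holds for every agent. So $R$ belongs to a tensor product of $n$ spaces of dimension at most $\rho$, and its tensor rank is at most $\rho^n$. □

## 4. Examples

Table 2 places several interactions in the classification.

| Interaction | Joint reward | Best type of scheme under ETH |
|---|---|---|
| Fixed number of constraints | bounded rank | FPTAS |
| Shared resource, with usage $x,y\in[0,1]$ | $1-\max(0,x+y-1)$ | EPTAS |
| Redundant sites | $\mathbf 1[x\ne y]$ | EPTAS |
| Separation in a planar graph, with $r$ fixed | $\mathbf 1[\text{distance}(x,y)>r]$ | EPTAS |
| Complementary sites | $\mathbf 1[x=y]$ | PTAS |
| One temporal constraint | $\mathbf 1[x\ge y]$ | PTAS |

*Table 2: Common interactions between two agents.*

For the shared resource, the reward is 1-Lipschitz in $x$. The rows of a $\gamma$-ladder are therefore $\gamma$ apart, which gives $\ell\le1+1/\gamma$. On the grid $\{1/m,\dots,1\}$, the penalty matrix is triangular and nonsingular once its columns are reversed, so the rank is unbounded.

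For redundant sites, a ladder has distinct rows and satisfies $x_i=y_j$ for $i<j$, so its length is at most 2. The rank is at least $K-1$. Planar separation contains these matrices as submatrices, and its ladder number is bounded by Theorem 10 of Fabiański et al. (2019).

The last two rewards have ladders of length $K$ and fat-shattering dimension at most 1. Under ETH, then, no representation of a temporal constraint can make it as easy as a fixed number of ordinary constraints. We can also measure its cost without any assumption.

**Corollary 1** *Let $R(x,y)=\mathbf 1[x\ge y]$ on completion times in $[T]$. If $\varepsilon\le1/9$ and $T\ge\varepsilon^{-2}$, then both $\kappa(R,\varepsilon)$ and $\mathrm{cov}(R,\varepsilon)$ are $T^{\Theta(1/\varepsilon)}$.*

**Proof.** Each $Rq$ is a nondecreasing function on $[T]$. Rounding to the nearest multiple of $\varepsilon$ leaves at most $(T+1)^{\lceil1/\varepsilon\rceil}$ vectors, which gives the upper bound by (1).

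For the lower bound, use the comparator from case 2 of Theorem 2, with $t=\lfloor1/(9\varepsilon)\rfloor$ and $N=\lfloor T/(2t)\rfloor\ge4\sqrt T$. At most $2^tN^{t/2}$ words lie within distance $t/2$ of a given word. Greedy selection therefore gives at least $(N/4)^{t/2}\ge T^{t/4}$ words at pairwise distance at least $t/2$. Combining two of them loses at least $1/(8t)>\varepsilon$. Lemma 1 completes the proof. □

## 5. Conclusion

For two transition independent agents, the worst-case difficulty of approximate coordination is measured by the number of conventions that the joint reward supports. Coverage sets nearly attain this bound for every reward, both in calls to a single-agent solver and in bits exchanged. Under ETH, its growth also determines which approximation schemes a reward class admits. A bounded number of constraints is exactly the fully polynomial case. The efficient case is considerably larger and includes shared resources and avoidance, but it excludes rendezvous and temporal order.

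Several questions remain. We have not characterized the efficient case for general rewards among three or more agents. The dependence on $\varepsilon$ in Theorem 4 is large, and we have not evaluated the algorithm experimentally. Finally, the classification concerns explicit reward matrices. Succinct rewards built from many overlapping events, and agents that observe a common random environment, fall outside it.
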